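# Hidden Holes in the Union of Polytopes: The Complexity of Recognizing a Convex Tiling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether convex polyhedra, given by inequalities in variable dimension, cover space. This takes polynomial time if the polyhedra form a polyhedral complex, and is coNP-complete if they may overlap. We settle the case in between, where the polyhedra have disjoint interiors but need not meet face to face. Our main result is that this case has no polynomial-time algorithm under the Exponential Time Hypothesis. A short argument solves it in quasi-polynomial time, so under the same hypothesis it is not coNP-hard either. The lower bound also holds for testing convexity of a union of non-overlapping polytopes, and for approximating the largest centered ball inside such a union.

## 1 Introduction

A *packing* is a family of closed full-dimensional convex polyhedra $P_1,\dots,P_k\subseteq\mathbb R^n$ with pairwise disjoint interiors. This paper concerns the problem TILING: given a packing by rational inequalities, decide whether

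$$P_1\cup\dots\cup P_k=\mathbb R^n .$$

Linear programming can check that the pieces do not overlap. The question is whether one can also check that no piece is missing.

If the pieces meet face to face, it suffices to match their facets in pairs. Jordan, Lewis and Dimakis [9] use this to find the boundary of a polyhedral complex, and so to certify the robustness of ReLU networks. If the pieces may overlap, covering is coNP-complete [4]. Packings lie between these classes. They arise, for example, in parametric quadratic programming, where critical regions need not meet facet to facet [11].

We show that TILING is neither in P nor coNP-hard, assuming the Exponential Time Hypothesis (ETH) [6].

The main task is to tile everything outside a collection of holes, using far fewer convex pieces than there are holes. Our construction shares a structural feature with [9]: the cells of a complex may be cut by different hyperplanes, provided the cuts agree on shared faces. There, such bent hyperplanes describe neurons. Here they bound the holes. The bending lets a single convex set follow the boundaries of many holes at once.

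We prove the following.

- Under ETH, TILING is not in P, even for pointed cones.
- The same holds for testing convexity of the union of a packing, and for approximating its centered Chebyshev ball.
- Facet matching, applied recursively, solves TILING in quasi-polynomial time.

## 2 Related Work

**Unions of Polyhedra:** Bemporad, Fukuda and Torrisi [1] asked how hard it is to recognize a convex union of many polytopes. Elbassioni and Tiwary [4] proved this coNP-complete as part of a classification of cone covering problems, which is the work closest to ours. For cones given by facets, their results leave open the case of disjoint interiors with arbitrary contacts. We know of no earlier superpolynomial lower bound for that case.

**Disjoint Subcubes:** The Boolean analogue of a packing is a hitting formula. Covering is then decided by adding up volumes [8], an approach that is unavailable for polytopes, whose volumes are hard to compute. Our upper bound adapts the halving argument familiar from decision trees [3] and hitting formulas [5]. Our Lemma 4.1 is an elementary, weaker form of the interval partitions of Biró, Howard, Keller, Trotter and Young [2]. We also use Reed–Solomon codes [10] and the standard device of grouping variables in subexponential reductions (see [7]).

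## 3 Recognizing a Tiling

**Notations and Assumptions:** The input has $k$ polyhedra, $M$ inequalities and bit length $N$. A *cell* is a set defined by finitely many linear inequalities, each strict or weak. ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. All proofs are in the appendices.

**Theorem 3.1.** *Under ETH, TILING has no polynomial-time algorithm, even when all the polyhedra are pointed cones with apex $0$.*

**Theorem 3.2.** *TILING can be solved in time $N^{O(1+\log k)}$.*

For a packing of polytopes and a point $x_0$ in its union, the *centered Chebyshev ball* [9] is the largest $\ell_p$ ball around $x_0$ inside the union.

**Corollary 3.3.** *Under ETH, TILING is neither in P nor coNP-hard. Moreover, no polynomial-time algorithm decides whether a packing of polytopes has convex union, or approximates the radius of its centered Chebyshev ball within a constant factor, for any $1\le p\le\infty$.*

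**Few Pieces, Many Holes:** The lower bound rests on an unconditional construction. For a prime $q$, let $Z$ be the set of the $q^{D+1}$ polynomials of degree at most $D$ over $\mathbb F_q$. Let

$$\Delta=\Big\{x\in\mathbb R^Z : x\ge 0,\ \sum_z x_z=1\Big\}.$$

**Theorem 3.4.** *For every $D\ge2$ there is a constant $\kappa$ with the following property. For every $t\ge1$ and every prime $q\ge q_0(D,t)$, there are sets $H_1,\dots,H_t\subseteq\Delta$ such that:*

1. *each $H_g$ contains a neighborhood in $\Delta$ of every vertex, and each $x\in H_g$ has $\max_z x_z\ge0.9$;*
2. *a partition of $\Delta^t\setminus(H_1\times\dots\times H_t)$ into cells can be written down in time $O(q^{t+\kappa})$.*

Constants in $O(\cdot)$ may depend on $D$ and $t$, but $\kappa$ depends only on $D$. So for $t\ge\kappa$, a description of size $O(q^{2t})$ tiles the complement of $q^{(D+1)t}$ separated holes.

## 4 Boxes and Ranks

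We construct the partition from products of subsets of $\Delta$. A factor will cost $q$ cells if it is cheap and $O(q^{D+1})$ cells otherwise. We must therefore bound the number of expensive factors in a product independently of $t$. The construction repeatedly takes complements, so we measure a set by how many complementations it takes to make it cheap.

**Definition 1.** A *coordinate* is a ground set with a finite Boolean algebra $\mathcal A$ of subsets. Some members of $\mathcal A$, including the ground set, are declared *cheap* and have *rank* $0$. Any other member has as its rank the least $r\ge1$ such that its complement is a disjoint union of members of rank less than $r$. If there is no such $r$, its rank is infinite.

The complement of a cheap set has rank at most $1$. The complement of a set of infinite rank has infinite rank. Finite ranks are less than $|\mathcal A|$, because the finite ranks that occur are consecutive. A *bit* is the coordinate $\{0,1\}$ with cheap sets $\{0\}$ and $\{0,1\}$, so that $\{1\}$ has rank $1$.

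**Lemma 4.1.** *Mark either none or $3^j$ of the positions of $\{0,1\}^b$. Then $\{0,1\}^b\setminus\{1^b\}$ has a partition into subcubes, each of which fixes at most one unmarked position to $0$ and at most two thirds of the marked positions to $1$.*

**Lemma 4.2.** *Suppose that the intersection of $W$ with any subfamily of $\mathcal G\subseteq\mathcal A$ is cheap. Then the intersection of $W$ with any members of $\mathcal G$, and with the complements of $b\ge1$ members of $\mathcal G$, has rank at most $2+\log_{9/8}b$.*

Fix $D$. Choose a power of three $m$ so large that

$$m\ge D^2,\qquad m/3\ge 2\rho+D+1,\qquad\text{where }\rho=2+\lceil\log_{9/8}(6m)\rceil. \tag{1}$$

**Definition 2.** A *box* is a product of nonempty sets, one from the algebra of each coordinate. It is *free* in a coordinate if its factor there is the ground set. A factor is *deep* if its rank is finite and exceeds $\rho$. Let $\Phi_\theta(P)$ be the sum of those ranks of factors of $P$ that are at most $\theta$, and let $\Psi(P)$ be the sum of all the finite ranks. The box $P$ is *balanced* if

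- $\Phi_\theta(P)\le4m\theta$ for $\theta\in\{1,\rho\}$, and
- it has at most $2m$ deep factors and at most $m$ factors of infinite rank.

A balanced box has at most $s=4m\rho+3m$ factors that are not cheap. This number depends only on $D$.

**Lemma 4.3.** *Let $\mathcal S$ be a family of at most $D$ disjoint boxes. The complement of their union has a partition into boxes of two kinds. A **root** is free in all but at most $D^2$ coordinates. A **child** $Q$ has a parent $P\in\mathcal S$ such that:*

- *(a) $Q$ is free wherever $P$ is;*
- *(b) $Q$ has no more deep factors than $P$, and no more factors of infinite rank;*
- *(c) $\Phi_\theta(Q)\le\max\{\Phi_\theta(P)-m/3+\theta,\ 3m\theta\}$ for all $\theta\ge1$;*
- *(d) if $P$ has at least $2m$ deep factors, then $\Psi(Q)\le\Psi(P)-m/3+1$.*

*If the boxes of $\mathcal S$ are balanced, then every root or child $Q$ is balanced and satisfies*

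$$\Phi_\theta(Q)\le4m\theta-\theta-(D+1)\qquad(\theta\in\{1,\rho\}). \tag{2}$$

## 5 Iteratively Constructing the Packing

We add one copy of $\Delta$ at a time. Throughout this section, $\mathcal C$ is a family of disjoint balanced boxes in a product $\Omega$ of coordinates, and $U\subseteq\Omega$ is the set they leave uncovered.

**A Boolean Model:** We first use a long list of bits in place of the new simplex.

**Lemma 5.1.** *There are bits $a_C$ $(C\in\mathcal C)$, a set $Y$ of more than $D$ further bits, and a family $\mathcal P$ of disjoint balanced boxes in $\Omega\times\{0,1\}^{\mathcal C}\times\{0,1\}^Y$, some designated **young**, with the following properties.*

1. *For each $C\in\mathcal C$ there is a young box $C^*$, the product of $C$ with a subcube that fixes $a_C$ and some bits of $Y$ to $0$ and fixes nothing else. Every other box, called **new**, fixes some bit of $Y$ to $1$. Every point with a nonzero bit in $Y$ is covered.*
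2. *Each new box fixes at most $m$ of the bits $a_C$, and has $\Phi_\theta\le4m\theta-\theta$ for $\theta\in\{1,\rho\}$.*
3. *A box that is not young has fewer than $2m$ deep factors.*
4. *Any $D$ or fewer young boxes have a common free bit in $Y$.*

*The sizes of $Y$ and $\mathcal P$ are bounded in terms of $D$ and the sizes of the algebras in $\Omega$.*

We will replace all these bits by the single coordinate $\Delta$. By (4), young boxes can be given factors of rank at most $\rho$. The other boxes may receive a deep factor, and by (3) they have room for one.

**Bent Hyperplanes:** Put $\eta=1/(3|Y|)$, and let $J$ be an ordered set of size $D/\eta$. The *symbols* are the young boxes and the elements of $J$. For $q$ at least their number, identify the symbols with distinct elements of $\mathbb F_q$.

Distinct $z,u\in Z$ agree on at most $D$ symbols. By Lemma 5.1(4), we can choose a bit $e(z,u)\in Y$ that is free in every young box on which they agree.

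For $x\in\Delta$, a symbol $\alpha$ and $c\in\mathbb F_q$, write

$$x(\alpha,c)=\sum_{u:\,u(\alpha)=c}x_u,\qquad \mu_\alpha(x)=\max_c x(\alpha,c).$$

Define the following subsets of $\Delta$:

$$K_z=\{x_z\ge1-\eta\},\qquad I=\{\max_z x_z\ge1-\eta^2\},$$
$$S_\alpha=\{\mu_\alpha\ge1-\eta^2\},\qquad S'_\alpha=\{\mu_\alpha\ge1-\eta^3\}.$$

We call $S_\alpha$ a *wide slab* and $S'_\alpha$ a *thin slab*. The wide slab is the disjoint union of the $q$ cells $S_{\alpha,c}=\{x(\alpha,c)\ge1-\eta^2\}$.

For $z\in Z$, $y\in Y$ and $\gamma\in J$, let

$$h_{z,y,\gamma}(x)=\sum_{u\ne z}x_u\Big(\mathbf 1[e(z,u)=y]-\mathbf 1[u(\gamma)=z(\gamma)]-\eta\Big)-\eta^4,$$

$$B_{y,\gamma}=\bigcup_z\{x\in K_z:h_{z,y,\gamma}(x)>0\},\qquad B_y=\bigcup_{\gamma\in J}B_{y,\gamma},\qquad H=I\setminus\bigcup_{y\in Y}B_y .$$

Inside $K_z$, the set $B_y$ lies beyond a bent hyperplane. It is flat on each region where a fixed $\gamma\in J$ minimizes $\mu_\gamma$, and the flat parts agree where the regions meet.

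**The New Coordinate:** Call $(y,\gamma)$ *compatible* with a symbol $\alpha$ if $\alpha=\gamma$, or if $\alpha$ is a young box that is not free in $y$. Let $\mathcal G$ consist of the complements of $I$ and of the thin slabs. Let $\mathcal G_\alpha$ consist of:

- the members of $\mathcal G$, and $S'_\alpha$;
- the complement of $B_{y,\gamma}$, for each $(y,\gamma)$ compatible with $\alpha$;
- the complement of $B_y$, whenever $\alpha$ is a young box that is not free in $y$;
- the sets $S_\alpha\cap\{\mu_\beta<\mu_\alpha\}$ and $S_\alpha\cap\{\mu_\beta\le\mu_\alpha\}$, for each symbol $\beta$.

Give $\Delta$ the algebra generated by these sets and the wide slabs. The cheap sets are the intersections of $\Delta$ with subfamilies of $\mathcal G$, and of $S_\alpha$ with subfamilies of $\mathcal G_\alpha$.

**Lemma 5.2.**

1. *$\{\max_z x_z\ge1-\eta^4\}\subseteq H\subseteq\{\max_z x_z\ge1-\eta^3\}$. In particular, $H$ lies in every thin slab.*
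2. *$I$ lies in every wide slab, and a point outside $I$ lies in at most $D$ thin slabs.*
3. *If $(y,\gamma)$ is compatible with $\alpha$, then $S'_\alpha\cap B_{y,\gamma}\subseteq I$.*
4. *Each cheap set is a disjoint union of at most $q$ cells, and each member of the algebra is a disjoint union of $O(|Z|)$ cells. All these cells have $O(|Z|)$ inequalities.*

**Lemma 5.3.** *The set $(\Omega\times\Delta)\setminus(U\times H)$ has a partition into balanced boxes.*

Applying Lemma 5.3 $t$ times gives Theorem 3.4.

## 6 Conclusion

Under ETH, polyhedral complexes, packings and arbitrary unions give covering problems of three different complexities. Disjoint interiors suffice for a quasi-polynomial algorithm but not for a polynomial one. We have not determined the exact running time. The constants of our construction grow very quickly with $t$, and our lower bound does not match the exponent $O(\log k)$ of Theorem 3.2.

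## A Proofs about Boxes and Ranks

**Proof of Lemma 4.1.** Group the points having an unmarked zero by their first unmarked zero. The resulting subcubes fix one unmarked position to $0$ and fix no marked position. On the remaining points all unmarked positions equal $1$, so it suffices to treat $b=3^j$ with every position marked.

For $j=0$, take $\{0\}$. For $j\ge1$, split the positions into three equal blocks, and let $E_i$ be the event that block $i$ is all ones. The complement of $E_1\cap E_2\cap E_3$ is the disjoint union of

$$E_1^c\cap E_2,\qquad E_2^c\cap E_3,\qquad E_3^c\cap E_1,\qquad E_1^c\cap E_2^c\cap E_3^c .$$

Partition each $E_i^c$ by induction. Subcubes of the first three sets leave a whole block unfixed. Subcubes of the fourth fix at most two thirds of each block to $1$. ∎

**Proof of Lemma 4.2.** Write the set as $A=W'\cap G_1^c\cap\dots\cap G_b^c$, where $W'$ is the intersection of $W$ with a subfamily of $\mathcal G$. Let position $i$ equal $1$ at points outside $G_i$. Apply Lemma 4.1 with $3^j$ marked positions, where $b/3<3^j\le b$.

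This partitions $W'\setminus A$ into sets of the same form as $A$, each with at most $8b/9$ complemented members. Such a set is cheap if it has none, and otherwise has rank at most $1+\log_{9/8}b$ by induction. The rest of $A^c$ is the complement of $W'$, which has rank at most $1$. ∎

**Proof of Lemma 4.3.** For each pair of boxes in $\mathcal S$, choose a coordinate in which their factors are disjoint. Let $F(P)$ be the set of fewer than $D$ coordinates chosen for pairs containing $P$. Let $T(P)$ be the box that agrees with $P$ on $F(P)$ and is free elsewhere.

The boxes $T(P)$ are disjoint, and the complement of their union depends on at most $D^2$ coordinates. Splitting it by the atoms of those coordinates gives the roots.

It remains to partition each $T(P)\setminus P$. Consider the coordinates outside $F(P)$. If at least $m$ of them carry a factor of finite positive rank, mark the $m$ of those with smallest rank. Otherwise mark none. Apply Lemma 4.1, with $1$ meaning membership in the factor of $P$.

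In each resulting product, a factor of $P$ is kept, made free, or complemented. Split the complement of each factor of finite positive rank into sets of smaller rank, and discard empty products. The boxes obtained are the children of $P$.

Property (a) holds because complementing a ground set gives the empty set. A factor of infinite rank stays of infinite rank or becomes free. A finite rank can increase only from $0$ to $1$. This gives (b).

For (c), suppose first that $P$ has at least $2m$ factors with rank in $[1,\theta]$. Then $m$ factors are marked, and all have rank in $[1,\theta]$. In each child at least $m/3$ of them are not kept, and so lose rank. At most one unmarked factor is complemented, which adds at most $\theta$. Hence $\Phi_\theta(Q)\le\Phi_\theta(P)-m/3+\theta$.

Otherwise $P$ has at most $2m-1$ factors with rank in $[1,\theta]$. At most $m+1$ factors are complemented, so $Q$ has at most $3m$ such factors, and $\Phi_\theta(Q)\le3m\theta$.

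For (d), again $m$ factors are marked and at least $m/3$ lose rank. The complemented unmarked factor, if there is one, raises $\Psi$ by at most $1$.

Finally, a root has at most $D^2\le m$ factors of nonzero rank, so its $\Phi_\theta$ is at most $m\theta$. The last assertion now follows from (b), (c) and (1). ∎

## B Proofs for the Construction

### B.1 The Boolean Model

**Proof of Lemma 5.1.** Let $L$ be $4m$ plus the sum of the sizes of the algebras in $\Omega$. A balanced box in a product of $\Omega$ with any number of bits has $\Psi\le L$, because its bits contribute at most $\Phi_1\le4m$. Put $R=D(L+1+D^2)+1$.

Start with the family $\mathcal P_0$ of boxes $C\times\{a_C=0\}$ in $\Omega\times\{0,1\}^{\mathcal C}$. We perform rounds $v=1,\dots,R$.

*One round.* Introduce a bit $(v,\Lambda)$ for every $\Lambda\subseteq\mathcal P_{v-1}$ with $|\Lambda|\le D$, including $\Lambda=\emptyset$. *Extend* each $P\in\mathcal P_{v-1}$ by fixing $(v,\Lambda)$ to $0$ if $P\notin\Lambda$, and leaving it free if $P\in\Lambda$. A nonzero assignment $\xi$ to the bits of this round is admitted by the extensions of exactly the boxes in

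$$\mathcal S(\xi)=\bigcap\{\Lambda:\xi_{(v,\Lambda)}=1\},$$

and there are at most $D$ of these.

The nonzero assignments have a partition into subcubes on which $\mathcal S(\xi)$ is constant, each fixing between $1$ and $D+1$ bits to $1$. To see this, query the bits in order until the first $1$ appears. From then on, maintain the intersection $\mathcal S$ of the sets $\Lambda$ whose bits were found to be $1$, and query only those remaining bits with $\Lambda\not\supseteq\mathcal S$. Each further $1$ shrinks $\mathcal S$, and the skipped bits cannot affect it. The leaves of this decision tree, other than the all-zero leaf, are the subcubes.

For each such subcube $E$, apply Lemma 4.3 to its family $\mathcal S$, and *create* the box $Q\times E$ for every root or child $Q$. Let $\mathcal P_v$ consist of the extended and the created boxes. Over the zero assignment it restricts to $\mathcal P_{v-1}$. Over every nonzero assignment it restricts to a partition of the whole space.

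Let $Y$ be the set of all bits $(v,\Lambda)$, so that $|Y|\ge R>D$, and let $\mathcal P=\mathcal P_R$. The size bounds are clear from the construction.

Give the boxes of $\mathcal P_0$ *age* $0$. Extension preserves age. A box created from a root has age $1$, and a box created from a child is one older than the parent. Call a box young if its age is at most $L+1$.

*Property (1).* Take $C^*$ to be the repeated extension of $C\times\{a_C=0\}$. The remaining assertions follow by induction on the rounds.

*Property (2) and balance.* Extension adds only cheap factors, and $E$ adds at most $D+1$ factors of rank $1$. So (2) of Lemma 4.3 shows inductively that all boxes are balanced, and that created boxes have $\Phi_\theta\le4m\theta-\theta$. An initial box fixes one bit $a_C$, a root fixes at most $D^2\le m$ of them, and a child fixes no more than its parent.

*Property (3).* A box that is not young ends a chain of at least $L+1$ steps from parent to child. If it had $2m$ deep factors, so would all its ancestors, by Lemma 4.3(b). By Lemma 4.3(d), each step would then lower $\Psi$ by at least $m/3-1-(D+1)\ge1$. This contradicts $0\le\Psi\le L$.

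*Property (4).* Call round $v$ *open* for a box $P$ if there is a set $\Lambda_v(P)\subseteq\mathcal P_{v-1}$ of size at most one such that $P$ is free in every $(v,\Lambda)$ with $\Lambda\supseteq\Lambda_v(P)$.

Extension in round $v$ makes that round open. A child inherits the open rounds of its parent, by Lemma 4.3(a). For a root, all but at most $D^2$ earlier rounds are open. Each creation adds at most one round that is not open.

Hence a young box has at most $L+1+D^2$ rounds that are not open. By the choice of $R$, any $D$ or fewer young boxes share an open round $v$. The bit $(v,\bigcup_P\Lambda_v(P))$ is free in all of them. ∎

### B.2 The New Coordinate

**Proof of Lemma 5.2.** Note that $\eta\le1/(3(D+1))$. In particular, the sets $K_z$ are disjoint, and $K_z$ meets $S_{\alpha,c}$ only if $z(\alpha)=c$.

(1) Let $x\in K_z$ and $\delta=1-x_z$. Every $h_{z,y,\gamma}(x)$ is at most $\delta-\eta^4$, which gives the first inclusion.

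For the second, some $y$ satisfies

$$\sum_{u\ne z:\ e(z,u)=y}x_u\ \ge\ \delta/|Y|=3\eta\delta .$$

Each $u\ne z$ agrees with $z$ on at most $D$ symbols, so some $\gamma\in J$ satisfies

$$\sum_{u\ne z:\ u(\gamma)=z(\gamma)}x_u\ \le\ D\delta/|J|=\eta\delta .$$

For this pair, $h_{z,y,\gamma}(x)\ge\eta\delta-\eta^4$. Thus $x\in H$ forces $\delta\le\eta^3$.

(2) The first assertion holds because $\mu_\alpha(x)\ge\max_z x_z$. A point in $D+1$ thin slabs has mass at least $1-(D+1)\eta^3\ge1-\eta^2$ on the polynomials with $D+1$ prescribed values. There is only one such polynomial, so the point lies in $I$. In the same way, a point in $D+1$ wide slabs lies in some $K_z$.

(3) Let $(y,\gamma)$ be compatible with $\alpha$, and let $u\ne z$ satisfy $u(\alpha)=z(\alpha)$. Then

$$\mathbf 1[e(z,u)=y]-\mathbf 1[u(\gamma)=z(\gamma)]\le0 .$$

Indeed, if $\alpha=\gamma$, the second indicator is $1$. Otherwise $e(z,u)$ is free in $\alpha$ and $y$ is not, so the first indicator is $0$. It follows that

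$$x(\alpha,z(\alpha))\ge1-w\ \text{ and }\ h_{z,y,\gamma}(x)>0\quad\Longrightarrow\quad 1-x_z<w/\eta. \tag{3}$$

Taking $w=\eta^3$ proves the claim.

(4) Taking $w=\eta^2$ in (3) shows that, for compatible $(y,\gamma)$,

$$S_{\alpha,c}\setminus B_{y,\gamma}=\{x\in S_{\alpha,c}: h_{z,y,\gamma}(x)\le0\text{ for all }z\text{ with }z(\alpha)=c\}.$$

This is a cell. Intersecting over $\gamma$ handles the complements of the sets $B_y$ that occur in $\mathcal G_\alpha$. Every member of $\mathcal G$ is a cell. On $S_{\alpha,c}$ the function $\mu_\alpha$ is linear, and each $\mu_\beta$ is a maximum of $q$ linear functions. So every member of $\mathcal G_\alpha$ meets $S_{\alpha,c}$ in a cell with $O(|Z|)$ inequalities. This proves the assertion about cheap sets.

For the algebra, we partition $\Delta$ into $O(|Z|)$ cells on which membership in every generator is constant. On $K_z$, every $\mu_\alpha$ is linear. Membership in the generators is therefore determined there by the signs of $O(1)$ affine functions, and we split $K_z$ by those signs.

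The set $\Delta\setminus\bigcup_zK_z$ is a cell disjoint from $I$ and from every $B_{y,\gamma}$. Each of its points lies in at most $D$ wide slabs. Specifying these slabs and their values $c$ splits it into $O(q^D)$ cells, since the complement of a wide slab is a cell.

On each of these cells, $\mu_\alpha$ is linear for the specified symbols, and it exceeds $\mu_\beta$ for every unspecified symbol $\beta$. Again the signs of $O(1)$ affine functions determine membership in all generators. ∎

### B.3 The Inductive Step

**Proof of Lemma 5.3.** Assign bit values to each $x\in I$ by setting

$$a_C=0\iff x\in S'_{C^*},\qquad y=1\iff x\in B_y .$$

We use three kinds of boxes, discarding any that are empty.

*Inherited boxes.* For $C\in\mathcal C$, take $C\times W_C$, where

$$W_C=S'_{C^*}\setminus\bigcup\{B_y: C^*\text{ is not free in }y\}.$$

The set $W_C$ is the intersection of $S_{C^*}$ with members of $\mathcal G_{C^*}$. It is therefore cheap, and the box is balanced.

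*Far boxes.* For $\mathcal S\subseteq\mathcal C$ with $|\mathcal S|\le D$, let

$$F_{\mathcal S}=\{x\notin I:\ \{C:x\in S'_{C^*}\}=\mathcal S\}.$$

By Lemma 4.2, applied to $\Delta$ and $\mathcal G$, its rank is at most $\rho$. Take $Q\times F_{\mathcal S}$ for every root or child $Q$ that Lemma 4.3 gives for $\mathcal S$. These boxes are balanced by (2).

*Near boxes.* Write each new box of Lemma 5.1 as $P=Q\times E$, with $Q\subseteq\Omega$ and $E$ a subcube. Let $A_P$ be the set of $x\in I$ whose bit values lie in $E$.

If $P$ is young, take $Q\times A_P$. Since $I\subseteq S_P$, the set $A_P$ is the intersection of $S_P$ with members of $\mathcal G_P$ and complements of members. The complements are:

- the set $I$;
- at most $m$ thin slabs, by Lemma 5.1(2);
- at most $\Phi_1(P)\le4m$ sets $B_y$.

By Lemma 4.2, $A_P$ has rank at most $\rho$. The box is balanced by Lemma 5.1(2).

If $P$ is not young, let $T_\gamma$ be the set of $x\in I$ at which $\gamma$ is the first minimizer of $\mu_\gamma(x)$ over $J$. Take the boxes $Q\times(A_P\cap T_\gamma)$ for $\gamma\in J$.

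On $K_z$, the function $h_{z,y,\gamma}$ equals $-\mu_\gamma$ plus terms independent of $\gamma$. Hence $B_y$ and $B_{y,\gamma}$ coincide on $T_\gamma$. Every pair $(y,\gamma)$ is compatible with $\gamma$. Also, $T_\gamma$ is cut out of $I\subseteq S_\gamma$ by the conditions $\mu_\beta>\mu_\gamma$ for $\beta<\gamma$ and $\mu_\beta\ge\mu_\gamma$ for $\beta>\gamma$.

So $A_P\cap T_\gamma$ is the intersection of $S_\gamma$ with members of $\mathcal G_\gamma$ and complements of members. By Lemma 4.2 it has finite rank. The box is balanced by Lemma 5.1(2) and (3).

*The boxes form the required partition.* Fix $(\omega,x)\in\Omega\times\Delta$.

Suppose $x\notin I$. By Lemma 5.2(3), $x\in W_C$ exactly when $x\in S'_{C^*}$. By Lemma 5.2(2), this holds for a family $\mathcal S$ of at most $D$ boxes. The inherited boxes and the far boxes for $\mathcal S$ cover $(\omega,x)$ exactly once, and no near box contains it.

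Suppose $x\in I$. The number of our boxes containing $(\omega,x)$ equals the number of boxes of $\mathcal P$ containing $\omega$ together with the bit values of $x$. If $x\notin H$, some bit of $Y$ is $1$, and this number is one. If $x\in H$, all the bits are $0$ by Lemma 5.2(1). By Lemma 5.1(1), the number is then one for $\omega\notin U$ and zero for $\omega\in U$. ∎

**Proof of Theorem 3.4.** Start with the empty product, which is one point, and with $\mathcal C=\emptyset$. Apply Lemma 5.3 $t$ times. The uncovered set is $H_1\times\dots\times H_t$, and Lemma 5.2(1) gives the first assertion.

At each step, the numbers of bits, symbols and generators are bounded in terms of $D$ and the sizes of the earlier algebras. By induction these numbers, the value $1/\eta$, and the number of boxes are all bounded in terms of $D$ and $t$ alone. In particular, every sufficiently large prime $q$ serves for all $t$ steps.

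Each final box has at most $s$ factors that are not cheap. By Lemma 5.2(4), it splits into $O(q^t|Z|^s)$ cells. Each cell has $O(|Z|)$ inequalities with coefficients of bounded bit length.

To compute the boxes, represent each member of an algebra as a union of cells of the partition in the proof of Lemma 5.2(4), removing empty cells by linear programming. This takes time $O(|Z|^c)$ for an absolute constant $c$. Finding ranks, roots and children then takes $O(1)$ operations on these sets. The total time is $O(q^{t+\kappa})$, with $\kappa$ depending only on $D$. ∎

## C Proof of the Lower Bound

**Proof of Theorem 3.1.** Fix $D$ and an integer $t\ge\kappa$. Given a 3-CNF formula on $\nu$ variables, split the variables into $t$ groups of size at most $\ell=\lceil\nu/t\rceil$. Choose a prime $q$ with

$$2^{\ell/(D+1)}\le q\le4\cdot2^{\ell/(D+1)}.$$

For large $\nu$, Theorem 3.4 applies. Put $H=H_1\times\dots\times H_t$.

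Label the vertices of the $g$th simplex by assignments to the $g$th group, using every assignment at least once. For $x\in\Delta^t$, define the *value* of a literal to be the total mass, in the simplex of its group, of the vertices whose labels satisfy it. This is a linear function of $x$. Let $X\subseteq\Delta^t$ be the polytope on which the values of the literals of each clause sum to at least $1/2$.

If the formula is unsatisfiable, then $X\cap H=\emptyset$. Indeed, a point of $H$ has mass at least $0.9$ on one vertex of each simplex. The labels of these vertices falsify some clause, whose values then sum to at most $0.3$.

If the formula is satisfiable, some vertex of $\Delta^t$ satisfies every clause inequality strictly. Then $X\cap H$ contains a neighborhood of that vertex in $\Delta^t$.

Identify the affine hull of $\Delta^t$ with $\mathbb R^n$. Intersect the cells of Theorem 3.4 with $X$, and partition $\mathbb R^n\setminus X$ according to the first violated inequality of $X$. Together these cells partition $\mathbb R^n\setminus(X\cap H)$. Discard the cells with empty interior and take the closures of the others. The result is a packing.

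In the unsatisfiable case, its union is closed and has a complement of measure zero, so the union is $\mathbb R^n$. In the satisfiable case, it misses the nonempty interior of $X\cap H$.

The packing is computed in time polynomial in $\nu$ and $q^{2t}=O(2^{2\nu/(D+1)})$, where the degree of the polynomial is absolute. A polynomial-time algorithm for TILING would therefore solve 3-SAT in time $2^{c\nu/(D+1)}\operatorname{poly}(\nu)$, with $c$ independent of $D$. As $D$ is arbitrary, this contradicts ETH.

For cones, replace each piece $\{Ax\le b\}$ by $\{(x,\lambda):Ax\le\lambda b,\ \lambda\ge0\}$, and add the halfspace $\{\lambda\le0\}$. Intersect all of these with the $n+2$ cones over the facets of a simplex centered at the origin, keeping the full-dimensional intersections. This gives a packing of pointed cones that covers $\mathbb R^{n+1}$ exactly when the original packing covers $\mathbb R^n$. ∎

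**Proof of Corollary 3.3.** If TILING were coNP-hard, Theorem 3.2 would solve 3-SAT in quasi-polynomial time, contradicting ETH.

The packing built above covers everything outside $[0,1]^n$, where we use all but one barycentric coordinate of each simplex. Intersect its pieces with $[-\Gamma,\Gamma]^n$ for some $\Gamma\ge2$, keeping the full-dimensional ones. Put $x_0=(-1,\dots,-1)$.

If the formula is unsatisfiable, the union is the whole cube. It is convex, and the centered ball has radius $\Gamma-1$. If the formula is satisfiable, the union contains the boundary of the cube but misses a point of $[0,1]^n$. It is not convex, and the radius is at most $2n$. Taking $\Gamma$ to be a large multiple of $n$ finishes the proof. ∎

## D Proof of Correctness for Recursive Facet Matching

**Proof of Theorem 3.2.** A call receives a pair $(V,\mathcal F)$ and decides whether $\mathcal F$ covers $V$. Here $V$ is a nonempty relatively open cell, defined by input hyperplanes and their open sides. The family $\mathcal F$ consists of input polyhedra whose intersections with $V$ have dimension $\dim V$ and disjoint relative interiors. The first call has $V=\mathbb R^n$.

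A *cut* is a hyperplane of the affine hull of $V$, induced by an input inequality, with points of $V$ on both sides. A polyhedron $P$ is *confined* to a side of a cut if $P\cap V$ lies in that closed side. The call proceeds as follows.

1. If $\mathcal F$ is empty, answer no. Otherwise, if there is no cut, answer yes.
2. If at least half of $\mathcal F$ is confined to one side of some cut, recurse on the two open halves of $V$.
3. Otherwise, consider every cut $h$ and every $P\in\mathcal F$ confined to a side of $h$ with $\dim(P\cap h\cap V)=\dim V-1$. Recurse on the relative interior $F$ of $P\cap h\cap V$, with the polyhedra confined to the opposite side.

Each subcall keeps only the polyhedra that meet its region in full dimension. In steps 2 and 3, answer yes exactly when all subcalls do.

Step 1 is correct because, without cuts, every member of $\mathcal F$ contains $V$. Step 2 is correct because the polyhedra are closed.

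For step 3, call a point of $h\cap V$ *generic* if it lies on no other cut. Near a generic point, a member of $\mathcal F$ that contains the point is either a full neighborhood in $V$ or a half-neighborhood bounded by $h$. Two members confined to the same side therefore share no generic point, so the subcalls are valid.

Suppose $V$ is covered, and let $x\in F$ be generic. Some $P'\in\mathcal F$ contains the half-neighborhood of $x$ opposite to $P$. It cannot contain a full neighborhood, since it would then overlap $P$. By convexity it is confined to the opposite side, and so belongs to the subcall. Generic points are dense in $F$, so the subcall answers yes.

Suppose $V$ is not covered. Join a relative interior point of some $P\cap V$ to an uncovered point by a segment that meets cuts only transversally and at generic points. The last covered point of the segment lies in one of the sets $F$. A polyhedron of that subcall containing this point would also cover the points just beyond it. So that subcall answers no.

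For the running time, in step 2 one subcall has at most half the polyhedra, and the other has fewer cuts. Following the latter, we reach step 1 or step 3 within $M$ steps. Step 3 makes at most $kM$ subcalls, each with fewer than half the polyhedra. All tests are linear programs in the input inequalities. The time $T(k)$ therefore satisfies

$$T(k)\le(k+1)M\,T(\lfloor k/2\rfloor)+\operatorname{poly}(N),$$

which gives $T(k)=N^{O(1+\log k)}$. ∎
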